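\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{introtheorem}{Theorem}
\renewcommand{\theintrotheorem}{\Alph{introtheorem}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclarePairedDelimiter\angles{\langle}{\rangle}
\DeclareMathOperator{\Area}{Area}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Bt}{B^{\mathrm{triv}}}

\title[How much of the Andrews--Curtis graph is hard]{How much of the Andrews--Curtis graph is hard: counting long bars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Shehper et al.\ proposed to measure the hardness of the Andrews--Curtis problem by the barcode of its graph, filtered by length. We show that with $n\ge3$ generators, extremely long bars are almost as numerous as presentations. For every computable function $f$, there are $(2n-1)^{L-o(L)}$ finite bars that are born by length $L$ and outlive length $f(L)$. This remains true after adding any decidable set of supermoves that preserve the normal closure of the relators of every balanced presentation. Among AC-trivial presentations, with the standard moves, we prove the same count when $f$ is a tower of exponentials of fixed height. We also show that the substitution and removal supermove has no computable cost bound. The proofs amplify single hard presentations, obtained from work of MacManus--Vankov and of Lishak.
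\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Many mathematical problems ask for a path from a given object to a standard one. A search algorithm or a reinforcement learning agent usually steers by the size of the object, and it gets into trouble when the size has to go up before it can come down. One would like to know how high such barriers are, how common they are, and whether a better set of actions removes them.

Shehper et al.\ \cite{Shehper} made these questions precise for the Andrews--Curtis conjecture \cite{AC}. They filter the graph of balanced presentations of the trivial group by length and take its barcode in degree $0$. A bar $[b,d)$ records a basin that appears at length $b$ and joins an older one at length $d$. In their computation, with two generators and length up to $16$, the tabulated bars have $d-b\le3$ and are very rare. As a remedy for hard instances they propose \emph{supermoves}, an idea developed further in \cite{TwoHump}.

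Individual hard presentations are known. Bridson \cite{Bridson} and Lishak \cite{Lishak} found AC-trivial presentations that need more moves than any fixed tower of exponentials. Lishak and Nabutovsky \cite{LN1,LN2} constructed exponentially many presentations that are this far from each other. Recently MacManus and Vankov \cite{MV} proved that triviality is undecidable for two-generator, two-relator presentations, and deduced that no computable number of moves trivializes every presentation of the trivial group. Their presentations are not known to be AC-trivial, so that statement does not say whether the barriers involved are finite.

We find the growth rate of the number of long \emph{finite} bars. Let $B(L,R)$ be the number of bars $[b,d)$ with $b\le L$ and $R<d<\infty$. We call a set of moves \emph{admissible} if it is decidable, contains the AC-moves or their variant, the AC$'$-moves, and preserves the normal closure of the relators of every balanced presentation. The following result is proven as Theorem~\ref{t:main}(i).

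\begin{introtheorem}\label{t:A}
Fix $n\ge3$ generators and an admissible set of moves. Let $f$ be any computable function, and let $\omega$ be any computable, nondecreasing, unbounded function. For all sufficiently large $L$,
\[
L^{-\omega(L)}\,(2n-1)^L\ \le\ B(L,f(L))\ \le\ (2L+2)^n\,(2n-1)^L .
\]
\end{introtheorem}

The right-hand side bounds the number of all balanced presentations of length at most $L$. Thus the ratio of long bars to presentations decays at worst barely faster than an inverse polynomial, however fast $f$ grows. No admissible collection of supermoves, even an infinite one, changes this.

We do not know whether the bars we construct for Theorem~\ref{t:A} lie in the component of the trivial presentation. In particular, we do not prove that AC-triviality is undecidable. For AC-trivial presentations we obtain the same growth rate at lower thresholds. Let $\Bt(L,R)$ be the analogous count for the subgraph they span. The next statement is Theorem~\ref{t:main}(ii) together with Proposition~\ref{p:two}.

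\begin{introtheorem}\label{t:B}
Use the AC-moves or the AC$'$-moves.
\begin{enumerate}[label=(\roman*)]
\item If $n\ge3$ and $f$ is a tower of exponentials of fixed height, then for all large $L$ we have $\Bt(L,f(L))\ge L^{-\log\log L}(2n-1)^L$.
\item If $n=2$, there is a constant $C$ such that $\Bt(L,L+k)\ge L^{-C}3^{L-k}$ for all large $L$ and $0\le k\le L/3$.
\end{enumerate}
\end{introtheorem}

In the stable setting, Shehper et al.\ ask for a bound on the number of moves hidden in the \emph{substitution and removal} supermove \cite[Section~9.1]{Shehper}. We show in Theorems~\ref{t:removal} and~\ref{t:iso} that there is no computable bound in terms of length, and that allowing this supermove as a single step still leaves uncomputably high barriers.

\begin{introtheorem}\label{t:C}
Let $f$ be computable and let $L$ be sufficiently large.
\begin{enumerate}[label=(\roman*)]
\item Some substitution and removal, applied to a three-generator balanced presentation of the trivial group of length at most $L$, cannot be realized by $f(L)$ or fewer stable AC-moves.
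\item Fix a decidable set of moves that preserves the isomorphism type of the group of every balanced presentation. There are two AC-equivalent four-generator balanced presentations of the trivial group, of length at most $L$, that these moves do not connect through presentations whose length and number of generators are at most $f(L)$.
\end{enumerate}
\end{introtheorem}

The principle that undecidability produces deep local minima is due to Nabutovsky and Weinberger; see \cite{NW}. The idea of using small cancellation in a group that is trivial, but only at great cost, comes from \cite{Lishak,LN1}. Our contribution is an amplification that needs no information about the structure of the hard presentation. It turns one short hard presentation into a family of basins indexed by almost arbitrary words.

\subsection*{Outline}
Section~\ref{s:ac} recalls the AC graph and relates its barcode to area. Section~\ref{s:seeds} extracts short hard presentations from the literature. In Section~\ref{s:sc} we prove a small cancellation lemma and use it to make all short words hard at once. Section~\ref{s:global} counts the bars, and Section~\ref{s:stable} treats stable moves. We close with limitations and open questions in Section~\ref{s:limits}.

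\section{The Andrews--Curtis graph}\label{s:ac}

\subsection{Moves and supermoves}

A balanced presentation is $P=\angles{x_1,\dots,x_n\mid r_1,\dots,r_n}$, where the $r_i$ are freely reduced words. Its \emph{length} $|P|$ is the sum of their lengths. The AC-moves are
\[
r_i\to r_ir_j\ \ (i\ne j),\qquad r_i\to r_i^{-1},\qquad r_i\to x_j^{\pm1}r_ix_j^{\mp1}.
\]
The AC$'$-moves of \cite{Shehper} are $r_i\to r_ir_j^{\pm1}$ for $i\neq j$, together with the conjugations. A presentation is \emph{AC-trivial} if AC-moves take it to $\angles{x_1,\dots,x_n\mid x_1,\dots,x_n}$.

We will often use the following standard observation, which underlies the M-transformations of \cite{BM}.

\begin{lemma}\label{l:M}
If $r_i'$ equals $r_i$ modulo the other relators, then $r_i$ can be replaced by $r_i'$ using AC-moves, and also using AC$'$-moves.
\end{lemma}

\begin{proof}
Write $r_i^{-1}r_i'$ as a product of conjugates of the other relators and their inverses. For each factor, conjugate the relevant relator, multiply $r_i$ by it or its inverse, and restore it.
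\end{proof}

\begin{definition}\label{d:adm}
An \emph{admissible set of moves} is a symmetric relation on the balanced presentations with generators $x_1,\dots,x_n$, of arbitrary groups, such that:
\begin{enumerate}[label=(\alph*)]
\item it contains all AC-moves or all AC$'$-moves;
\item the relators of two related presentations have the same normal closure;
\item an algorithm decides whether two given presentations are related.
\end{enumerate}
\end{definition}

For example, one may add to the AC-moves any finite list of their compositions, and all the substitutions of \cite{Shehper,TwoHump}. A presentation may have infinitely many neighbors.

\subsection{The barcode}

Fix an admissible set of moves. Let $\Gamma$ be the graph it defines on the presentations of the trivial group, and let $\Gamma_L$ be the subgraph induced on those of length at most $L$. As in \cite[Section~7]{Shehper}, the \emph{barcode} is the multiset of intervals $[b,d)$ such that the number of bars containing $[L,R]$ is the rank of $\widetilde H_0(\Gamma_L)\to\widetilde H_0(\Gamma_R)$. For $R\ge L\ge n$, this rank is one less than the number of components of $\Gamma_R$ that meet $\Gamma_L$.

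There are at most $2(2n-1)^j$ reduced words of length $j$. Since every bar is born at its own vertex,
\begin{equation}\label{e:upper}
B(L,R)\le\#\Gamma_L\le(2L+2)^n(2n-1)^L .
\end{equation}

\begin{lemma}\label{l:bars}
Let $R\ge L$. Suppose that $N$ vertices of $\Gamma_L$ lie in one component of $\Gamma$, and in $N$ different components of $\Gamma_R$. Then $B(L,R)\ge N-1$. If they are AC-trivial and the moves are the AC- or AC$'$-moves, then $\Bt(L,R)\ge N-1$.
\end{lemma}

\begin{proof}
Choose $R'\ge R$ such that the vertices are connected in $\Gamma_{R'}$. The rank above drops by at least $N-1$ when $R$ is replaced by $R'$. The drop is the number of bars with $b\le L$ and $R<d\le R'$. In the second case the AC-trivial presentations form a union of components, to which the same argument applies.
\end{proof}

\subsection{Area}

The \emph{area} $\Area_P(w)$ of a word $w$ over a presentation $P$ is the least number of conjugates of relators and their inverses whose product is $w$. It is infinite if there is no such product. Area is subadditive, and invariant under conjugation and inversion. Given $P$, $w$ and $A$, one can decide whether $\Area_P(w)\le A$ by listing van Kampen diagrams.

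The next lemma is a version of \cite[Lemma~2.7]{Bridson}.

\begin{lemma}\label{l:area}
There is a computable function $\alpha$ such that, if $P$ and $Q$ are connected in $\Gamma_R$, then every relator of $Q$ has area at most $\alpha(R)$ over $P$. For the AC- or AC$'$-moves one can take $\alpha(R)=2^{(2n+1)^{R+n}}$.
\end{lemma}

\begin{proof}
By (c), we can list all related pairs of presentations of length at most $R$. By (b), a search will express each relator of either member of a pair as a product of conjugates of the relators of the other and their inverses. Let $c(R)\geq 1$ bound the number of factors found. For the AC- or AC$'$-moves, $c(R)=2$ suffices. Each edge of a path multiplies the bound on area by at most $c(R)$, and a shortest path has at most $\#\Gamma_R\le(2n+1)^{R+n}$ edges.
\end{proof}

\section{Hard seeds}\label{s:seeds}

We use two known results. The first is the form in which \cite[Theorem~B]{MV} is proven; see \cite[Sections~2.2 and~7]{MV}.

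\begin{theorem}[MacManus and Vankov]\label{t:MV}
There is an algorithm that takes a finitely presented group and a word $W$ in its generators, and returns a two-generator, two-relator presentation whose group is trivial if and only if $W=1$.
\end{theorem}

\begin{theorem}[Lishak, \cite{Lishak}]\label{t:Lishak}
Let $\varphi$ be a tower of exponentials of fixed height. For all large $\ell$, there is an AC-trivial two-generator presentation of length at most $\ell$ in which some generator has area greater than $\varphi(\ell)$.
\end{theorem}

Lishak's $i$th presentation has length $O(2^i)$ and his bound is a tower of height $i-O(1)$, which is why the statement holds for every large $\ell$. We need the same uniformity from Theorem~\ref{t:MV}, and a standard diagonal argument supplies it.

\begin{lemma}\label{l:diag}
Let $T(P,R)$ be a decidable property of a two-generator, two-relator presentation $P$ and a natural number $R$. Suppose that $T(P,R)$ implies $T(P,R+1)$, and also implies that $P$ presents the trivial group. Then for every computable $\varphi$ and all large $\ell$, there is a presentation $P$ of the trivial group with $|P|\le\ell$ for which $T(P,\varphi(\ell))$ fails.
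\end{lemma}

\begin{proof}
We may assume that $\varphi$ is nondecreasing. The halting problem reduces to the word problem \cite[Chapter~12]{Rotman}. Hence Theorem~\ref{t:MV} gives a computable map $e\mapsto P_e$ such that $P_e$ presents the trivial group exactly when machine $e$ halts.

By Kleene's recursion theorem there is a total computable sequence of machines $e(0),e(1),\dots$ that behave as follows. Put
\[
s_k=\max\{k,|P_{e(0)}|,\dots,|P_{e(k)}|\}.
\]
Machine $e(k)$ tests $T(P_{e(k)},\varphi(s_{k+1}))$, and halts if and only if the test fails.

If the test succeeded, the group would be trivial and the machine would halt, a contradiction. So the test fails, the machine halts, and $P_{e(k)}$ presents the trivial group. Given $\ell\ge s_0$, choose $k$ with $s_k\le\ell<s_{k+1}$ and take $P=P_{e(k)}$.
\end{proof}

\begin{corollary}\label{c:seed}
Let $\varphi$ be computable. For all large $\ell$, there is a presentation $P=\angles{x,y\mid r_1,r_2}$ of the trivial group with $|P|\le\ell$ in which both $x$ and $y$ have area greater than $\varphi(\ell)$. If $\varphi$ is bounded by a tower of fixed height, $P$ can be chosen AC-trivial.
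\end{corollary}

\begin{proof}
Suppose that $P$ presents the trivial group, $|P|\le\ell$, and $\Area_P(x)\le A$. Let $e_i$ be the exponent sum of $y$ in $r_i$. Deleting the letters $x^{\pm1}$ from $r_i$ shows that $\Area_P(y^{e_i})\le1+\ell A$. Since $a_1e_1+a_2e_2=1$ for some $|a_i|\le\ell$, we get $\Area_P(y)\le2\ell(1+\ell A)$. The same holds with $x$ and $y$ exchanged.

It therefore suffices that one generator has area greater than $2\ell(1+\ell\varphi(\ell))$. This follows from Lemma~\ref{l:diag}, with $T(P,R)$ the statement that both generators have area at most $R$. For the last assertion, use Theorem~\ref{t:Lishak} instead.
\end{proof}

\section{Small cancellation in a trivial group}\label{s:sc}

\subsection{Intuition}

Add to a presentation of the trivial group a generator $z$ and a relator $\rho$ with exponent sum $1$ on $z$. By Lemma~\ref{l:M}, all choices of $\rho$ give AC-equivalent presentations. On the other hand, a search that cannot afford to prove the old generators trivial sees a small cancellation quotient of a free product, and different $\rho$ look like different groups. To use nearly all words $\rho$, we also need the search to be unable to confuse two short words in the old generators.

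\subsection{Formalization}

Fix a presentation $\angles{X\mid\cR}$, a number $A$, and a new letter $z$. A word in $X$ is \emph{cheap} if its area is at most $A$, and \emph{expensive} otherwise.

Write a cyclically reduced word in $X\cup\{z\}$, up to cyclic permutation, as
\[
\rho=z^{\epsilon_1}u_1\cdots z^{\epsilon_k}u_k,\qquad\epsilon_i=\pm1,
\]
where the $u_i$ are possibly empty words in $X$. We call them the \emph{gaps} of $\rho$, and put $k(\rho)=k$. If $k(\rho)=0$, the only gap is $\rho$ itself. A gap between $z^{\epsilon}$ and $z^{-\epsilon}$ is nonempty.

A \emph{$j$-segment} of $\rho$ is a subword of the cyclic word $\rho$ or $\rho^{-1}$ that begins and ends with a letter $z^{\pm1}$ and contains $j$ such letters. It has one of $2k$ \emph{positions}. Two segments, or two words written as above, \emph{match} if they have the same sequence of exponents $\epsilon_i$ and $u^{-1}u'$ is cheap for all corresponding gaps $u,u'$.

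Finally, a word is \emph{cheap modulo $\rho$} if it is a product of at most $A$ conjugates of elements of $\cR^{\pm1}$ and any number of conjugates of $\rho^{\pm1}$.

The following lemma adapts the classical argument for free products \cite[Chapter~V]{LS}. Note that the cheap words need not form a subgroup.

\begin{lemma}\label{l:sc}
Let $\rho$ and $\sigma$ be nontrivial cyclically reduced words whose nonempty gaps are all expensive. Let $p\ge1$ and $k=k(\rho)>6p$. Suppose that no two $(p+1)$-segments of $\rho$ in different positions match, and that $\sigma$ is cheap modulo $\rho$. Then:
\begin{enumerate}[label=(\roman*)]
\item $k(\sigma)\ge k-6p$;
\item if $k(\sigma)<2(k-6p)$, then $\sigma$ matches $\rho$ or $\rho^{-1}$, up to cyclic permutation.
\end{enumerate}
\end{lemma}

\begin{proof}
We use pictures, the duals of van Kampen diagrams \cite{BP}. Take a picture in a disc with boundary word $\sigma$, with at most $A$ vertices labeled by $\cR^{\pm1}$, and with the least possible number $V$ of vertices labeled by $\rho^{\pm1}$. Delete all closed arcs together with their interiors. Every arc labeled $z$ now ends on $\rho$-vertices or on the boundary. If a subdisc contains no $\rho$-vertex and meets no $z$-arc, the word around it is cheap.

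Let $\Theta$ be the plane graph formed by the $\rho$-vertices and the $z$-arcs that have both ends on them. Consider a component $K$ of $\Theta$, with $V_K$ vertices, that has no other component in its bounded faces. No $z$-arc enters a bounded face of $K$. So the product of the gaps at the corners of such a face is cheap.

A bounded face cannot have just one corner, because its gap would lie between $z^\epsilon$ and $z^{-\epsilon}$ and hence be expensive. If a bounded face has two corners, the two gaps facing each other match. Group the arcs of $K$ into \emph{bundles}, that is, maximal sequences of parallel arcs separated by bounded faces with two corners.

We claim that a bundle has at most $p$ arcs. Otherwise its two ends spell matching $(p+1)$-segments, which must have the same position. The end vertices are then labeled by $\rho$ and $\rho^{-1}$ and are mirror images across an arc. They can be canceled without changing the other vertices, contrary to the minimality of $V$.

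Replace each bundle by one edge. We get a connected plane graph with $E$ edges whose $E-V_K+1$ bounded faces all have at least three corners. Thus $3(E-V_K+1)\le2E$, and $E<3V_K$. Of the $kV_K$ ends of $z$-arcs at $K$, at most $2pE$ belong to arcs of $K$. Therefore at least $V_K(k-6p)>0$ arcs run from $K$ to the boundary of the disc.

In particular, $K$ is not inside a bounded face of another component. It follows that no component is, since otherwise an innermost one would be. So the estimate applies to all components, and
\[
k(\sigma)\ge V(k-6p).
\]

Suppose that $V\le1$. Then no $z$-arc has both ends on the boundary. Indeed, such an arc would cut off a part of the disc without $\rho$-vertices, and an outermost $z$-arc in that part would exhibit a cheap nonempty gap of $\sigma$. If $V=0$, it follows that $k(\sigma)=0$ and that $\sigma$ is its own cheap gap. This is excluded, so $V\ge1$, which proves (i).

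In case (ii) we have $V=1$. There is no $z$-loop at the $\rho$-vertex, since an innermost loop would bound a face with one corner. Hence all $z$-arcs run from this vertex to the boundary. They cut the remaining annulus into $k$ discs, and these show that corresponding gaps match.
\end{proof}

\subsection{Making all short words expensive}

\begin{definition}
A presentation is \emph{$(g,A)$-free} if every nontrivial element of the free group of length at most $g$ has area greater than $A$.
\end{definition}

For an integer $g\ge1$, define
\[
\beta(u,z)=z\cdot\prod_{j=2}^{18}\bigl(uz^{jg}\bigr)\cdot\prod_{j=2}^{18}\bigl(uz^{-jg}\bigr).
\]
This word has $34$ letters $u$ and $340g+1$ letters $z^{\pm1}$, and $\beta(1,z)=z$.

\begin{lemma}\label{l:beta}
Let $u,v\in X$ be expensive, possibly equal, and put $\rho=\beta(u,z)v^{-1}$. Let $\sigma$ be a nontrivial cyclically reduced word of length at most $g$ whose nonempty gaps are expensive. Then $\sigma$ is not cheap modulo $\rho$.
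\end{lemma}

\begin{proof}
The nonempty gaps of $\rho$ are expensive, so they do not match the empty gap. They divide $\rho$ into powers of $z$, which we call blocks, each of length at most $18g$. Put $p=54g$. A $(p+1)$-segment meets at least four blocks, so it contains two consecutive blocks together with the gaps around them. A matching segment contains two blocks with the same exponents in the same place.

We check that such a pair of exponents determines its position. The exponents of the blocks of $\rho$ are distinct, and so are those of $\rho^{-1}$. Consecutive exponents of equal sign increase in absolute value in $\rho$ and decrease in $\rho^{-1}$. The pairs of opposite sign are $(18g,-2g)$ and $(-18g,1)$ in $\rho$, and $(2g,-18g)$ and $(-1,18g)$ in $\rho^{-1}$. So no pair occurs twice.

Since $k(\rho)-6p=16g+1>k(\sigma)$, the result follows from Lemma~\ref{l:sc}(i).
\end{proof}

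\begin{proposition}\label{p:free}
Let $P=\angles{x,y\mid r_1,r_2}$ present the trivial group, and let $x$ and $y$ have area greater than $A$. For all $g\ge1$ and $m\ge2$, there is a $(g,A)$-free balanced presentation $P'$ of the trivial group with $m$ generators and $|P'|\le C_m\,g\,|P|$, where $C_m$ depends only on $m$. If $P$ is AC-trivial, so is $P'$.
\end{proposition}

\begin{proof}
Substitute $\beta(x,s)$ for $y$ in $P$ to get a presentation $P_1$ on $x,s$. Modulo $\rho=\beta(x,s)y^{-1}$, its relators are those of $P$. A word that is cheap over $P_1$ is therefore cheap modulo $\rho$ over $P$. By Lemma~\ref{l:beta}, the words $x$ and $s^j$ with $0<|j|\le g$ are expensive over $P_1$.

Next substitute $\beta(s,t)$ for $x$ in $P_1$ to get a presentation $P_2$ on $s,t$. Apply Lemma~\ref{l:beta} over $P_1$, with new letter $t$ and $\rho=\beta(s,t)x^{-1}$. The nonempty gaps of a cyclically reduced word in $s,t$ of length at most $g$ are among the powers $s^j$ above. Hence $P_2$ is $(g,A)$-free.

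Altogether we have replaced $x$ by $\beta(s,t)$ and $y$ by $\beta(\beta(s,t),s)$. Both words have length $O(g)$, because $\beta$ contains its first argument only $34$ times. Thus $|P_2|=O(g|P|)$.

The relators of $P_1$ imply $x=1$ and $\beta(x,s)=1$, and hence $s=1$. If $P$ is AC-trivial, substituting into its trivialization takes the relators of $P_1$ to $(x,\beta(x,s))$, and Lemma~\ref{l:M} takes these to $(x,s)$. The same reasoning passes from $P_1$ to $P_2$.

To reach $m$ generators, repeatedly add a new generator $t'$ with the relator $\beta(s,t')s^{-1}$. By Lemma~\ref{l:beta}, the presentation stays $(g,A)$-free. The new relator has length $O(g)$ and equals $t'$ modulo the old ones, so triviality and AC-triviality are preserved.
\end{proof}

\section{The global hardness measure}\label{s:global}

\subsection{A large family of relators}

Fix $n\ge3$ and put $q=2n-1$. Let $X=\{x_1,\dots,x_{n-1}\}$, and write $x=x_1$, $y=x_2$, $z=x_n$. Logarithms are to base $2$.

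\begin{lemma}\label{l:count}
There is a constant $C=C(n)$ with the following property. Let $L$ be large, $h=\lceil C\log L\rceil$, and let $M$ be even with $L/2\le M\le L$. Then there is a set $\Omega$ of at least $q^{M-8}/(4M^3)$ cyclically reduced words of length $M$ such that:
\begin{enumerate}[label=(\roman*)]
\item every $\rho\in\Omega$ has exponent sum $1$ on $z$;
\item every gap of every $\rho\in\Omega$ has length less than $h$;
\item for $\rho\in\Omega$, the $2M$ cyclic subwords of length $h$ of $\rho$ and $\rho^{-1}$ are distinct;
\item $k(\rho)$ is the same for all $\rho\in\Omega$;
\item no element of $\Omega$ is a cyclic permutation of another one or of its inverse.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $M'=(M-2)/2$. At least $q^{M'-3}$ reduced words of length $M'$ begin and end with $x$. Their exponent sums on $z$ take at most $M$ values. By the Cauchy--Schwarz inequality, at least $q^{M-8}/M$ ordered pairs $(u,v)$ of them have equal sums. The words $uzv^{-1}y$ are distinct and cyclically reduced, and satisfy (i).

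Put $\theta=(q-2)/q$. Choosing the position of a subword of length $h$ without $z^{\pm1}$ shows that at most $2Mq^M\theta^h$ words violate (ii).

If (iii) fails, two intervals of length $h$ in the cyclic word carry equal or inverse labels, and in the case of equal labels the intervals are different. There are at most $2M^2$ choices of the intervals and of the case. Intervals with inverse labels cannot overlap, because no nonempty reduced word is its own inverse. Cut the cyclic word at a point interior to neither interval. Each letter of the later interval is then determined by an earlier letter, which leaves at most $2q^{M-h}\le2q^M\theta^h$ words.

So at most $6M^2q^M\theta^h$ words violate (ii) or (iii). For large $C$ this is at most $q^{M-8}/(2M)$. Discard these words. Keeping the most frequent value of $k(\rho)$ loses a factor of at most $M$, and arranging (v) loses a factor of at most $2M$.
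\end{proof}

\subsection{Three or more generators}

Together with \eqref{e:upper}, the next theorem gives Theorems~\ref{t:A} and~\ref{t:B}(i).

\begin{theorem}\label{t:main}
Let $n\ge3$.
\begin{enumerate}[label=(\roman*)]
\item Fix an admissible set of moves, a computable $f$, and a computable, nondecreasing, unbounded $\omega$. Then $B(L,f(L))\ge L^{-\omega(L)}q^L$ for all large $L$.
\item For the AC- or AC$'$-moves and a tower $f$ of fixed height, $\Bt(L,f(L))\ge L^{-\log\log L}q^L$ for all large $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $f(L)\ge L$ and $\omega(L)\le\log L$. In case (ii), take $\omega(L)=\lfloor\log\log L\rfloor$. Put
\[
\ell(L)=\bigl\lfloor\sqrt{\omega(L)}\bigr\rfloor,\qquad
\varphi(j)=\max\{\alpha(f(L)):\ell(L)\le j\},
\]
with $\alpha$ as in Lemma~\ref{l:area} and $\max\emptyset=0$. The function $\varphi$ is computable. In case (ii) it is bounded by a tower of fixed height.

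Let $L$ be large and $A=\alpha(f(L))$. Corollary~\ref{c:seed} gives a two-generator presentation of the trivial group, of length at most $\ell(L)$, whose generators have area greater than $A$. Take $h$ from Lemma~\ref{l:count}. By Proposition~\ref{p:free} there is a $(2h,A)$-free balanced presentation $P'=\angles{X\mid\cR}$ of the trivial group with
\[
|P'|=O(\ell(L)\log L).
\]
In case (ii) we may take it to be AC-trivial.

Let $M$ be the largest even number not exceeding $L-|P'|$, and take $\Omega$ from Lemma~\ref{l:count}. For $\rho\in\Omega$, put
\[
Q_\rho=\angles{X,z\mid\cR,\rho}.
\]
Modulo $\cR$ we have $\rho=z$. So $Q_\rho$ is a vertex of $\Gamma_L$, and by Lemma~\ref{l:M} it is connected in $\Gamma$ to $\angles{X,z\mid\cR,z}$. In case (ii) it is AC-trivial.

Suppose that $Q_\rho$ and $Q_\sigma$ are connected in $\Gamma_{f(L)}$, where $\rho,\sigma\in\Omega$. By Lemma~\ref{l:area}, $\sigma$ is cheap modulo $\rho$. All gaps have length less than $h$, and $P'$ is $(2h,A)$-free. Hence nonempty gaps are expensive, and matching gaps are equal. By Lemma~\ref{l:count}(iii), no two $(h+1)$-segments of $\rho$ in different positions match. Moreover,
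\[
k(\sigma)=k(\rho)\ge M/h>12h,
\]
so that $k(\sigma)<2(k(\rho)-6h)$. Lemma~\ref{l:sc}(ii), with $p=h$, shows that $\sigma$ is a cyclic permutation of $\rho^{\pm1}$. Therefore $\sigma=\rho$.

By Lemma~\ref{l:bars}, the number of bars in question is at least
\[
\#\Omega-1\ \ge\ \frac{q^{L-|P'|-9}}{4L^3}-1\ \ge\ q^L\,L^{-O(\ell(L))}.
\]
Since $\ell(L)\le\sqrt{\omega(L)}$, this exceeds $q^LL^{-\omega(L)}$ for large $L$.
\end{proof}

\subsection{Two generators}

With two generators there is no room for a hard seed. A long primitive relator can take its place, at the price of much shorter bars.

\begin{proposition}\label{p:two}
Let $n=2$, with the AC- or AC$'$-moves. There is a constant $C$ such that $\Bt(L,L+k)\ge L^{-C}3^{L-k}$ for all large $L$ and $0\le k\le L/3$.
\end{proposition}

\begin{proof}
Put $h=\lceil5\log L\rceil$, $\ell=k+4h+2$ and $r=xy^{\ell-1}$. Let $M$ be the largest odd number not exceeding $L-\ell$. For large $L$ we have $M\ge\ell$.

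Consider the words $\rho=uy^2v^{-1}y^{-1}$, where $u$ and $v$ are reduced of length $(M-3)/2$, begin and end with $x$, and have the same image in $\mathbb Z^2$. As in Lemma~\ref{l:count}, there are at least $3^{M-9}/M^2$ of them. Discard the at most $2M\,3^{M-h}$ words that contain $y^{\pm h}$ cyclically, and keep one word from each class under cyclic permutation and inversion. At least $3^{M-9}/(4M^3)$ words remain. Each equals $y$ in the infinite cyclic group $\angles{x,y\mid r}$, so $\angles{x,y\mid r,\rho}$ is AC-trivial by Lemma~\ref{l:M}.

Let $r'$ and $\rho'$ be conjugates of $r^{\pm1}$ and $\rho^{\pm1}$. Every subword of length $2h$ of a power of $r$ contains $y^{\pm h}$. So the axes of $r'$ and $\rho'$ in the Cayley tree share fewer than $2h$ edges. By the standard formula for the translation length of a product \cite{CM}, the cyclically reduced length of $r'\rho'$ is at least $\ell+M-4h$. Multiplying either relator by the other, or by its inverse, thus gives a presentation of length at least
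\[
\ell+(\ell+M-4h)\ge L+k+1 .
\]
Hence, throughout the component of $\angles{x,y\mid r,\rho}$ in $\Gamma_{L+k}$, the second relator stays conjugate to $\rho^{\pm1}$. Different $\rho$ give different components, and Lemma~\ref{l:bars} completes the proof.
\end{proof}

\section{Stable moves}\label{s:stable}

The stable AC-moves also allow one to add a new generator together with a relator equal to it, and to undo this. \emph{Substitution and removal} applies to a presentation with a relator $z^{-1}w$, where $w$ does not involve $z$. It replaces $z$ by $w$ in the other relators, and deletes $z$ and this relator. For presentations of the trivial group it is a composition of stable AC-moves \cite[Lemma~11]{Shehper}.

\subsection{The cost of substitution and removal}

For $|w|\le2$, Lackenby \cite[Proposition~2.1]{Lackenby} bounds the cost of such removals in terms of the length of a given trivialization. There is no computable bound in terms of the presentation alone.

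\begin{theorem}\label{t:removal}
Let $f$ be computable. For all large $L$, there is a presentation
\[
Q=\angles{x,y,z\mid r_1(x,y),\,r_2(x,y),\,z^{-1}x}
\]
of the trivial group with $|Q|\le L$ that needs more than $f(L)$ stable AC-moves to reach any two-generator presentation. If $f$ is a tower of fixed height, $Q$ can be chosen AC-trivial.
\end{theorem}

\begin{proof}
By Corollary~\ref{c:seed}, choose $P=\angles{x,y\mid r_1,r_2}$ of length at most $L-2$ in which both generators have area greater than $2^{f(L)}$. If $P$ is AC-trivial, then so is $Q$.

A sequence of $N$ moves from $Q$ to a two-generator presentation must delete one of $x,y,z$. Stop just before this first happens, and set all added generators equal to $1$ throughout the sequence. Each move at most doubles the largest area over $Q$ of a relator. At the end, one of $x,y,z$ is a relator, so it has area at most $2^N$ over $Q$. Setting $z=x$ shows that $x$ or $y$ has area at most $2^N$ over $P$. Hence $N>f(L)$.
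\end{proof}

\subsection{Supermoves that change the generators}

Substitution and removal changes the generating set, and automorphisms of the free group need not preserve normal closures. So neither is covered by Definition~\ref{d:adm}. Both do preserve the isomorphism type of the group, which is enough to force a high barrier. Define the \emph{size} of a balanced presentation as the maximum of its length and its number of generators. We name the generators $x_1,x_2,\dots$ in order, so that there are finitely many presentations of each size.

\begin{theorem}\label{t:iso}
Fix a decidable symmetric relation on all balanced presentations such that related presentations define isomorphic groups, and let $f$ be computable. For all large $L$, there are two AC-equivalent four-generator presentations of the trivial group, of length at most $L$, that are not connected by this relation through presentations of size at most $f(L)$.
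\end{theorem}

\begin{proof}
Given $P=\angles{x,y\mid r_1,r_2}$, write $r_i'=r_i(x',y')$ and define
\begin{align*}
P^{+}&=\angles{x,y,x',y'\mid r_1,\ r_2,\ r_1',\ r_2'},\\
P^{\circ}&=\angles{x,y,x',y'\mid r_1(r_1',r_2'),\ r_2(r_1',r_2'),\ x^{-1},\ y^{-1}}.
\end{align*}
Both have length at most $|P|^2+2$.

Suppose that $P$ presents the trivial group. We use Lemma~\ref{l:M} in three rounds. Since $r_1,r_2$ kill $x$ and $y$, the last two relators of $P^+$ can be changed to $x^{-1}r_1'$ and $y^{-1}r_2'$. Modulo these, the first two become $r_i(r_1',r_2')$. The latter kill $r_1'$ and $r_2'$, so the last two become $x^{-1}$ and $y^{-1}$. Thus $P^+$ and $P^\circ$ are AC-equivalent.

Let $T(P,R)$ say that the group $G$ of $P$ has trivial abelianization, and that the given relation connects $P^+$ to $P^\circ$ through presentations of size at most $R$. This is decidable and monotone in $R$. If it holds, then $G*G$ is isomorphic to the group of $P^\circ$, which has two generators. By Grushko's theorem $G$ is cyclic, and hence trivial.

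Assuming, as we may, that $f$ is nondecreasing, apply Lemma~\ref{l:diag} with $\varphi(\ell)=f((\ell+1)^2+2)$ and $\ell=\lfloor\sqrt{L-2}\rfloor$.
\end{proof}

\section{Limitations and extensions}\label{s:limits}

Theorems~\ref{t:A} and~\ref{t:C}(ii) require the supermoves to be valid for all balanced presentations, as compositions of AC-moves are. Some such condition is necessary. If only presentations of the trivial group mattered, the relation joining every pair would qualify.

Decidability is also necessary. Any two of the presentations $Q_\rho$ differ by one application of Lemma~\ref{l:M}, so the full set of M-transformations is not admissible for $n\ge3$.

Two questions remain open. The first is whether Theorem~\ref{t:A} holds with $\Bt$ in place of $B$. It would if the seeds of Corollary~\ref{c:seed} were AC-trivial, and so it would follow from the Andrews--Curtis conjecture for two generators. The second is whether the two-generator graph has finite bars whose lengths admit no computable bound in terms of their birth.

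\end{document}
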